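# When is confidence a distribution? A converse to the Gleser–Hwang theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** One reason that confidence is not probability is that it can leave mass at infinity. The Gleser–Hwang theorem gives a sufficient condition for this to happen, and here I give conditions that are both necessary and sufficient. For an arbitrary interest parameter in a normal-means or Poisson model, bounded confidence regions with at least nominal coverage exist if and only if the parameter's level sets escape to infinity in $\mathbb R^d$. The main theorem says that bounded regions with exactly nominal coverage exist if and only if the level sets lie in complex hypersurfaces of controlled area that escape to infinity in $\mathbb C^d$. For meromorphic parameters with irreducible level sets, this determines which have an exact confidence distribution: they are the entire functions of at most order two (normal) or one (Poisson) and finite type. For these, the distribution can be taken asymptotically efficient. For the others, every exact region is unbounded with positive probability, at every level and sample size.

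## 1 Introduction

A family of confidence intervals, one for each level, looks very much like a probability distribution for the parameter. Martin (2017) argued that it should be read instead as a belief function, and raised two objections to the probabilistic reading. One is that confidence does not survive marginalization by integration, a point developed further in the false confidence theorem of Balch et al. (2019). This can be answered by building a separate distribution for each interest parameter, as Schweder and Hjort (2016) recommend. The other objection cannot be answered that way. For some parameters, such as a ratio of normal means, every confidence region is unbounded with positive probability, so there is no distribution to build.

Which parameters are these? Gleser and Hwang (1987) and Dufour (1997) showed that the phenomenon occurs if the parameter is unbounded near some distribution in the model or on its boundary. Pfanzagl (1998) and Bertanha and Moreira (2020) give related sufficient conditions. On the positive side, the standard exact confidence distributions come from special structure, such as a pivot or a linear function of a natural parameter. A wide gap separates these two groups of results. For example, if $X\sim\mathsf N_2(\theta,I)$, then neither covers
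$$\frac{\theta_1\theta_2}{1+\theta_2^2},\qquad \theta_1+e^{\theta_2^2},\qquad\text{or}\qquad \theta_1+e^{\theta_2^3}.$$
It turns out that the second has an exact confidence distribution once the sample is large enough, while the first and third never do.

The answer depends on whether coverage may exceed the nominal level. If it may, then a minimax argument settles the question in every dominated model (Section 2). The definition of a confidence distribution, however, demands exact coverage (Xie and Singh, 2013), and this leads to a different theory. Coverage probability is an analytic function of $\theta$. An exact region therefore has the nominal coverage at complex parameter values too, and it is affected by poles that no sampling distribution comes near.

The main result, Theorem 4, shows that the position and size of the complex level sets are the only obstacles. It requires no regularity of the interest parameter. Theorem 5 gives the resulting characterization of confidence distributions. Sufficiency in both rests on the construction in Section 3, which turns an unbiased estimator into an exact confidence distribution. Remarks and examples follow in Sections 5 and 6.

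## 2 When is confidence bounded?

### 2.1 Regions, contours, and distributions

Let $X\sim\mathsf P_\theta$ and let $\phi=\phi(\theta)$ be real-valued. Procedures may use an independent $U\sim\mathsf{Unif}(0,1)$. A *region* is a set $C=C(X,U)\subseteq\mathbb R$ such that each event $\{t\in C\}$ is measurable. It is *valid* at level $1-\alpha$ if
$$\mathsf P_\theta\{\phi(\theta)\in C\}\ge 1-\alpha\quad\text{for all }\theta,$$
and *exact* if equality holds for all $\theta$. It is *bounded* if $C\subseteq[-B,B]$ for a statistic $B$ that is almost surely finite under every $\mathsf P_\theta$.

A *plausibility contour* is a random function $\pi:\mathbb R\to[0,1]$. It is valid, or exact, if the nested regions $\{t:\pi(t)>\alpha\}$ are so for every $\alpha\in(0,1)$. Setting $\pi=1$ at the single point $t=U$ changes no coverage probability, so I will ignore the normalization $\sup\pi=1$ that a consonant belief function requires.

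An *exact confidence distribution* is a random distribution function $H$, with $H(-\infty)=0$ and $H(\infty)=1$, such that $H(\phi(\theta))\sim\mathsf{Unif}(0,1)$ under every $\mathsf P_\theta$. In that case $1-|2H-1|$ is an exact contour whose regions are bounded intervals.

Most of the results concern $n$ iid observations from one of two models, each with an associated exponent $\rho$:

- **(N)** $\mathsf N_d(\theta,I)$, with $\Theta=\mathbb R^d$ and $\rho=2$;
- **(P)** $d$ independent Poisson counts with mean vector $\theta$, with $\Theta=(0,\infty)^d$ and $\rho=1$.

The function $\phi$ may be defined on any subset of $\Theta$, with coverage required only there. Constrained and curved submodels are therefore included. The level sets are denoted by $\Theta_t=\{\theta:\phi(\theta)=t\}$.

### 2.2 If validity is enough

Take any dominated model and any unbounded $\phi$. Let $\mu$ be a probability measure with the same null sets as the model, and put $p_\theta=d\mathsf P_\theta/d\mu$. Let $\mathcal Q_k$ be the convex hull of $\{p_\theta:|\phi(\theta)|\ge k\}$, and define
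$$\delta=\sup\Big\{\int q\,d\mu:\ q_k\to q\ \ \mu\text{-a.s. for some }q_k\in\mathcal Q_k\Big\}\in[0,1].$$
This is the largest amount of sampling probability that can stay behind while $\phi$ goes to infinity.

**Theorem 1.** *If a bounded valid region of level $1-\alpha$ exists, then $\alpha\ge\delta$. Conversely, there is a non-randomized valid contour, nonincreasing in $|t|$, that tends almost surely to $\delta$ as $|t|\to\infty$. In particular, a distribution on $\mathbb R$ whose central intervals are valid at all levels exists if and only if $\delta=0$.*

*Proof.* If $C\subseteq[-B,B]$ is valid, then $\int q_k1\{B<k\}\,d\mu\le\alpha$ for all $q_k\in\mathcal Q_k$. Fatou's lemma gives $\delta\le\alpha$.

For the converse, fix $\lambda>0$. The tests $\psi$ form a weak\* compact convex set, so the minimax theorem gives
$$\min_\psi\sup_{q\in\mathcal Q_k}\int\{\psi q+\lambda(1-\psi)\}\,d\mu=\sup_{q\in\mathcal Q_k}\int\min(q,\lambda)\,d\mu=:v_k .$$
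The $v_k$ decrease to some $v$. Choose $q_k\in\mathcal Q_k$ within $1/k$ of the supremum. Any $L^1$-bounded nonnegative sequence has convex combinations $q_k'\in\operatorname{conv}(q_k,q_{k+1},\dots)$ that converge almost surely (Delbaen and Schachermayer, 1994, Lemma A1.1). Here $q_k'\in\mathcal Q_k$. By concavity and bounded convergence, the limit $q$ satisfies $v\le\int\min(q,\lambda)\,d\mu\le\delta$.

Taking $\lambda=4^j$ gives integers $k_1<k_2<\cdots$ and tests $\psi_j$ with
$$\sup_{q\in\mathcal Q_{k_j}}\int\psi_jq\,d\mu+4^j\int(1-\psi_j)\,d\mu\le\delta+2^{-j}.$$
Let $E_j=\{\psi_j>1-2^{-j}\}$ and $\alpha_j=(\delta+2^{-j})/(1-2^{-j})$. Markov's inequality shows that $\mathsf P_\theta(E_j)\le\alpha_j$ when $|\phi(\theta)|\ge k_j$, and that $\mu(E_j^c)\le2^{1-j}$.

For $k_j\le|t|<k_{j+1}$, put $\pi(t)=\min(1,\alpha_j)$ on the event $\bigcap_{i\ge j}E_i$. In all other cases put $\pi(t)=1$. This contour is valid and nonincreasing in $|t|$, and it tends to $\delta$ by Borel–Cantelli. If $\delta=0$, the required distribution function is the right-continuous version of the function equal to $\pi(t)/2$ for $t<0$ and $1-\pi(t)/2$ for $t\ge0$. ∎

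The argument is in the tradition of Kraft (1955) and Cvitanić and Karatzas (2001). The Gleser–Hwang condition forces $\delta=1$.

In models (N) and (P), $p_\theta\to0$ pointwise as $|\theta|\to\infty$, while a bounded sequence of parameters has a subsequence along which $p_\theta$ converges to a density. So $\delta=0$ if $\phi$ is bounded on bounded sets, and $\delta=1$ otherwise. That is, bounded valid regions exist if and only if
$$\operatorname{dist}(0,\Theta_t)\to\infty\quad\text{as }|t|\to\infty.\tag{1}$$

## 3 Constructing exact confidence distributions

### 3.1 From an unbiased estimator to a distribution

If $T$ is unbiased for $\phi$, then $t-T$ has mean zero at $t=\phi(\theta)$. This remains true after division by a statistic independent of $T$. The idea is to choose the divisor so that conditioning on a sufficient statistic produces a family of tests that is monotone in both $t$ and $\alpha$.

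**Lemma 1.** *Let $S$ be sufficient. Let $T$ and $M\ge1$ be possibly randomized statistics, independent under each $\mathsf P_\theta$, with $\mathsf E_\theta T=\phi(\theta)$. Suppose there is a positive function $\tilde M$ of $S$ such that $R=\max(M/\tilde M,\tilde M/M)$ satisfies*
$$2\,\mathsf E(|T|R^2\mid S)\ \mathsf E(R^3\mid S)\le\tilde M,\tag{2}$$
*with both factors finite. Then $\phi$ has a continuous exact confidence distribution $H$, depending only on $(S,U)$. Moreover, for $t\ge0$ and $\alpha\in(0,1)$,*
$$H(t)\le\alpha\quad\Longrightarrow\quad U\le\tfrac32\,\mathsf E\Big\{\frac{M}{M+(1-\alpha)t}\,\Big|\,S\Big\}.\tag{3}$$

*Proof.* Let $g>0$ satisfy $|d\log g(m)/d\log m|\le2$, so that $g(M)/g(\tilde M)\in[R^{-2},R^2]$. By (2) and Jensen's inequality,
$$\mathsf E\{|T|g(M)\mid S\}\le\frac{\tilde Mg(\tilde M)}{2\,\mathsf E(R^3\mid S)}\le\tfrac12\tilde Mg(\tilde M)\,\mathsf E(R^{-3}\mid S)\le\tfrac12\mathsf E\{Mg(M)\mid S\}.\tag{4}$$
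For $t\in\mathbb R$ and $\alpha\in[0,1]$, define
$$D=M+(1-\alpha)t^++\alpha t^-,\qquad k=\alpha-\alpha(1-\alpha)\frac{t-T}{D},\qquad \psi(t,\alpha)=\mathsf E(k\mid S).$$
Then $\psi$ is continuous, $\psi(t,0)=0$, and $\psi(t,1)=1$. Independence gives
$$\mathsf E_\theta\,\psi(t,\alpha)=\alpha-\alpha(1-\alpha)\{t-\phi(\theta)\}\,\mathsf E_\theta D^{-1}.\tag{5}$$
For $t\ge0$, we have $k=\alpha\{M+(1-\alpha)T\}/D$, and differentiation gives
$$-\partial_tk=\alpha(1-\alpha)\frac{M+(1-\alpha)T}{D^2},\qquad \partial_\alpha k=\frac{M(M+t)+\{(1-2\alpha)M+(1-\alpha)^2t\}T}{D^2}.$$
The last expression in braces is at most $M+t$ in absolute value. Apply (4) with $g(M)$ equal in turn to $D^{-2}$, $(M+t)D^{-2}$, and $D^{-1}$. For $\alpha\in(0,1)$, this yields
$$\partial_t\psi<0,\qquad\partial_\alpha\psi>0,\qquad\psi\le\tfrac32\mathsf E(M/D\mid S).$$
In particular, $\psi\to0$ as $t\to\infty$. The substitution $(t,T,\alpha)\mapsto(-t,-T,1-\alpha)$ turns $k$ into $1-k$. So the same monotonicity holds for $t\le0$, and $\psi\to1$ as $t\to-\infty$.

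Define $H(t)$ by $\psi(t,H(t))=U$. Then $H$ is continuous and increasing, with limits 0 and 1. The event $\{H(t)\le\alpha\}$ equals $\{U\le\psi(t,\alpha)\}$, so exactness follows from (5), and (3) follows from the bound on $\psi$. ∎

**Theorem 2.** *In model (N) or (P), let $\phi$ be an entire function, real on $\mathbb R^d$, with*
$$|\phi(z)|\le Ke^{c|z|^\rho},\qquad z\in\mathbb C^d.\tag{6}$$
*There is an $n_0$, depending only on $c$ and the model, such that $\phi$ has an exact confidence distribution for every $n\ge n_0$. It satisfies (3) with an $M$ that depends on $\phi$ only through $(K,c)$. In model (N), any $n>76c$ suffices, so one observation is enough for every polynomial.*

*Proof.* It suffices to verify (2). The constants $K_1,K_2$ below depend only on $(K,c,n,d)$.

In model (N), let $S=\bar X$ and take independent $Z,Z'\sim\mathsf N_d(0,I)$. Put
$$\Delta=3Z/\sqrt n,\qquad Y=\bar X+\Delta,\qquad Y'=\bar X-\Delta/9.$$
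Then $Y$ and $Y'$ are uncorrelated, hence independent, and $Y\sim\mathsf N_d(\theta,10I/n)$. Let
$$T=\mathsf E\{\phi(Y+i\sqrt{10/n}\,Z')\mid Y\}.$$
This is real by symmetry. It is unbiased by the mean value property, since the argument of $\phi$ is a spherical Gaussian in $\mathbb C^d$ centered at $\theta$. Also $|T|\le K_1e^{c|Y|^2}$.

Take $M=K_2e^{5c|Y'|^2}$ and $\tilde M=K_2e^{5c|\bar X|^2}$. Then $\log R\le\frac{5c}9(|\bar X|^2+2|\Delta|^2)$, so
$$|T|R^2\le K_1\exp\Big(\frac{28c}9|\bar X|^2+\frac{38c}n|Z|^2\Big),\qquad R^3\le\exp\Big(\frac{15c}9|\bar X|^2+\frac{30c}n|Z|^2\Big).$$
Both bounds are integrable in $Z$ when $n>76c$. Since $43/9<5$, condition (2) holds for large $K_2$.

In model (P), let $S$ be the vector of totals. Keep each counted event with probability $1/10$ to obtain $S'$, which is independent of $S-S'$. Write $J$ and $J'$ for the sums of the coordinates of $S$ and $S'$. Cauchy's estimates bound the Taylor coefficients of $\phi$ by $|a_\beta|\le K(ec)^{|\beta|}/\beta!$. Hence the unbiased estimator
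$$T=\sum_\beta a_\beta\,(10/n)^{|\beta|}\,\beta!\prod_i\binom{S_i'}{\beta_i}$$
satisfies $|T|\le K\exp(10ecJ'/n)$.

Take $M=K_2e^{6c(J-J')/n}$ and $\tilde M=K_2e^{6cJ/n}$, so that $R=e^{6cJ'/n}$. Since $\mathsf E(e^{uJ'}\mid S)\le\exp\{(e^u-1)J/10\}$, the left side of (2) is at most
$$2K\exp[\{e+3+O(c/n)\}\,cJ/n].$$
As $e+3<6$, condition (2) holds for large $n$ and $K_2$. ∎

### 3.2 Efficiency

The distribution in Lemma 1 can be very diffuse, but this can be repaired without giving up exactness. The tool is a recursion that moves a uniform variable in the direction of the data while keeping it uniform.

Let $\Phi$ be the standard normal distribution function, and let $h=\Phi'\circ\Phi^{-1}$, which is concave. For $\kappa\ge1$, put
$$\gamma_j(v)=\min\Big\{\frac{h(v)}{\sqrt j},\ \frac v{2\kappa},\ \frac{1-v}{2\kappa}\Big\}.$$
This is concave and vanishes at 0 and 1, so its Lipschitz constant is at most $1/(2\kappa)$. Given $V_0\in[0,1]$ and $u_1,\dots,u_N\in[-\kappa,\kappa]$, define $V_j$ by
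$$V_j-u_j\gamma_j(V_j)=V_{j-1}.\tag{7}$$
As a function of $V_j$, the left side fixes 0 and 1 and has slopes in $[\frac12,\frac32]$. Therefore $V_N$ is continuous and nondecreasing in $(V_0,u_1,\dots,u_N)$, with $V_N\le2^NV_0$ and $1-V_N\le2^N(1-V_0)$.

**Lemma 2.** *Let $V_0$ be uniform, and let the $u_j$ be iid with mean zero, independent of $V_0$. Then every $V_j$ is uniform. If $N\to\infty$ with $\kappa=O(\log N)$ and $\mathsf Eu_1^2\to1$, then*
$$\Phi^{-1}(V_N)=N^{-1/2}\sum_{j=1}^Nu_j+o_P(1).$$

*Proof.* By induction, $\mathsf P(V_j\le v)=\mathsf E\{v-u_j\gamma_j(v)\}=v$. So each $z_j=\Phi^{-1}(V_j)$ is standard normal, and $\max_j|z_j|\le\log N$ with probability tending to one. Work on that event, and let $\tilde O$ hide powers of $\log N$.

The Mills ratio bound gives $h(V_j)\le(1+|z_j|)\min(V_j,1-V_j)$. Thus $\gamma_j(V_j)=h(V_j)/\sqrt j$ for $j>j_0=\lceil\sqrt N\rceil$ and large $N$. Taylor expansion of $\Phi^{-1}$ in (7) gives
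$$z_j=z_{j-1}+\frac{u_j}{\sqrt j}-\frac{z_{j-1}u_j^2}{2j}+\tilde O(j^{-3/2}),$$
and hence
$$\sqrt j\,z_j-\sqrt{j-1}\,z_{j-1}=u_j+\frac{z_{j-1}(\mathsf Eu_j^2-u_j^2)}{2\sqrt j}+\frac{z_{j-1}(1-\mathsf Eu_j^2)}{2\sqrt j}+\tilde O(j^{-1}).$$
Sum over $j_0<j\le N$. The second terms form a martingale with variance $\tilde O(1)$. The sum of the third terms has mean absolute value $o(\sqrt N)$. Finally, $\sqrt{j_0}\,z_{j_0}$ and $\sum_{j\le j_0}u_j$ are $O_P(N^{1/4})$. Division by $\sqrt N$ completes the proof. ∎

Let $v_i(\theta)$ be the variance of the $i$th coordinate of one observation. The information bound for $\phi$ is $\tau(\theta)^2=\sum_iv_i(\theta)\{\partial_i\phi(\theta)\}^2$.

**Theorem 3.** *Under (6), there are exact confidence distributions $H_n$, for $n\ge n_0$, such that*
$$\sup_t\Big|H_n(t)-\Phi\Big(\frac{\sqrt n\{t-\phi(\bar X)\}}{\tau(\theta)}\Big)\Big|\to0\tag{8}$$
*in $\mathsf P_\theta$-probability, for every $\theta$ with $\nabla\phi(\theta)\ne0$.*

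*Proof.* Let $H$ and $\psi$ be the objects constructed above from $\ell=n_0$ observations. Put $b_t=1-2\psi(t,\frac12)\in[-1,1]$, which is continuous and increasing in $t$. By (5), its mean is
$$m_t(\theta)=\{t-\phi(\theta)\}\,\mathsf E_\theta(2M+|t|)^{-1}.$$
At $t=\phi(\theta)$ this vanishes, and its $\theta$-gradient is $-a(\theta)\nabla\phi(\theta)$ for a positive continuous function $a$.

For a block of $r\ge\ell$ observations with mean $\bar X_r$, let $W(t)=\mathsf E(b_t\mid\bar X_r)$. In the Hermite or Charlier expansion of $W(t)$, the term with multi-index $\beta$ has second moment $\{\partial^\beta m_t(\theta)\}^2v(\theta)^\beta/(\beta!\,r^{|\beta|})$. Comparing with the case $r=\ell$ gives, for every $\theta$,
$$W(\phi(\theta))=-a(\theta)\nabla\phi(\theta)^\top(\bar X_r-\theta)+\xi,\qquad\mathsf E_\theta\xi=0,\quad\mathsf E_\theta\xi^2\le(\ell/r)^2.\tag{9}$$

Now reserve $\ell$ observations for $H$, and $\lceil\sqrt n\rceil$ more for a pilot mean $\tilde\theta$. Cut the rest into $N$ blocks of size $r=\ell+\lceil\log n\rceil$. If there is no complete block, take $H_n=H$. Let $\tilde\sigma=a(\tilde\theta)\tau(\tilde\theta)/\sqrt r$, replaced by 1 if it is zero or undefined. Run (7) with
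$$V_0=H(t),\qquad u_j=W_j(t)/\tilde\sigma,\qquad\kappa=\max(1,1/\tilde\sigma),$$
and set $H_n(t)=V_N$. The properties noted after (7) show that $H_n$ is a distribution function. Lemma 2, applied conditionally on the pilot, shows that it is exact.

Let $\theta_n=\theta+w/\sqrt n$ for a fixed $w$. Under $\theta_n$ the pilot is consistent. So (9) and Lemma 2 give
$$\Phi^{-1}\{H_n(\phi(\theta_n))\}=\sqrt n\{\phi(\theta_n)-\phi(\bar X)\}/\tau(\theta)+o_P(1).$$
By contiguity, this also holds under $\theta$. As $w$ varies, the limit of $\sqrt n\{\phi(\theta_n)-\phi(\theta)\}$ takes every real value. Monotonicity in $t$ then gives (8). ∎

## 4 A characterization of exact confidence

### 4.1 Complex hypersurfaces

A *hypersurface* $\mathcal V\subset\mathbb C^d$ is the zero set, possibly empty, of an entire function that is not identically zero. For $0\notin\mathcal V$, let $\nu_{\mathcal V}(r)$ be the number of points of $\mathcal V\cap\{|z|\le r\}$ on a complex line through the origin, averaged over all such lines. By Crofton's formula, this is the $(2d-2)$-dimensional area of $\mathcal V$ in that ball, divided by the corresponding area for a hyperplane through the origin.

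I will use four classical facts. For the first two see Lelong and Gruman (1986, Chapter 3), and for the last see Vitter (1977).

- **F1** (Jensen). If $\mathcal V=\{F=0\}$ and $F(0)\ne0$, then $\int_0^r\nu_{\mathcal V}(s)\,ds/s\le\log\max_{|z|=r}|F(z)/F(0)|$.
- **F2** (Lelong–Stoll). If $\nu_{\mathcal V}(r)=O(r^\rho)$, then $\mathcal V$ is the zero set, with multiplicity one, of an entire function of order at most $\rho$.
- **F3** (Identity theorem). If $\mathcal V$ is irreducible and contains a $(d-1)$-dimensional real-analytic submanifold of $\mathbb R^d$, then an entire function that vanishes on this submanifold vanishes on $\mathcal V$.
- **F4** (A consequence of Nevanlinna's second main theorem). Let $f$ be entire and nonconstant. If the hypersurfaces $\{f=a\}$, counted with multiplicity, have $\nu(r)=O(r^\rho)$ for two distinct values $a$, then $\log\max_{|z|=r}|f(z)|=O(r^\rho)$.

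### 4.2 Bounded exact regions

Condition (d) below is the complex counterpart of (1).

**Theorem 4.** *In model (N) or (P), let $\phi$ be an arbitrary real-valued function on a nonempty subset of $\Theta$. The following are equivalent.*

*(a) For some $n$ and some $\alpha\in(0,1)$, there is a bounded exact region for $\phi$.*

*(b) For all large $n$, there is an exact plausibility contour for $\phi$ whose regions are all bounded.*

*(c) There are constants $K,c$ and, for all large $|t|$, entire functions $F_t$ vanishing on $\Theta_t$, such that $|F_t(z)|\le Ke^{c|z|^\rho}$ and $F_t\to1$ locally uniformly as $|t|\to\infty$.*

*(d) There are a constant $K$ and, for all large $|t|$, hypersurfaces $\mathcal V_t\supseteq\Theta_t$, such that*
$$\nu_{\mathcal V_t}(r)\le Kr^\rho\ \text{ for all }r>0,\qquad\operatorname{dist}(0,\mathcal V_t)\to\infty\ \text{ as }|t|\to\infty.$$

*Proof.* Clearly (b) implies (a).

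*(a) implies (c).* Let $p_z$ be the joint density of the data, with respect to Lebesgue or counting measure, with $\theta$ replaced by $z\in\mathbb C^d$. In the two models, respectively,
$$|p_z|=e^{n|\operatorname{Im}z|^2/2}\,p_{\operatorname{Re}z},\qquad|p_z|=e^{n\sum_i(|z_i|-\operatorname{Re}z_i)}\,p_{(|z_1|,\dots,|z_d|)}.\tag{10}$$
In both, $\sup_{|z|\le r}|p_z|$ is integrable for each $r$. Therefore
$$A_t(z)=\iint1\{t\in C(x,u)\}\,p_z(x)\,dx\,du$$
is entire, and $|A_t(z)|\le e^{c|z|^\rho}$ for some $c$ free of $t$. Since $C$ is bounded, dominated convergence gives $A_t\to0$ locally uniformly. Since $C$ is exact, $A_t=1-\alpha$ on $\Theta_t$. Take $F_t=1-A_t/(1-\alpha)$.

*(c) implies (d).* Let $\mathcal V_t=\{F_t=0\}$. These sets leave every ball, because $F_t\to1$. For large $|t|$ we have $|F_t(0)|\ge\frac12$ and $\nu_{\mathcal V_t}(1)=0$. For $r\ge1$, F1 gives
$$\nu_{\mathcal V_t}(r)\log2\le\log(2K)+c(2r)^\rho,$$
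which is the required bound.

*(d) implies (c).* Use F2 to choose $f_t$ with zero set $\mathcal V_t$ and $f_t(0)=1$. This function need not have finite type, and no bound on it is yet uniform in $t$. To repair both defects, use the classical device of rotating the zeros. Put $\omega=e^{2\pi i/3}$ and
$$F_t(z)=f_t(z)\,f_t(\omega z)\,f_t(\omega^2z).$$
For fixed $z$, the function $\zeta\mapsto f_t(\zeta z)$ has order at most two. If its zeros are $\zeta_j$, then Hadamard's theorem writes it as
$$e^{a_1\zeta+a_2\zeta^2}\prod_j\Big(1-\frac\zeta{\zeta_j}\Big)\exp\Big(\frac\zeta{\zeta_j}+\frac{\zeta^2}{2\zeta_j^2}\Big).$$
In the product over $\zeta=1,\omega,\omega^2$ all the exponentials cancel, leaving
$$F_t(z)=\prod_j(1-\zeta_j^{-3}).$$

Write $r_t=\operatorname{dist}(0,\mathcal V_t)$. On almost every line the zeros are simple. So the average of $\log^+|F_t|$ over the sphere $|z|=r$ is at most
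$$\int\log\Big(1+\frac{r^3}{s^3}\Big)\,d\nu_{\mathcal V_t}(s)\le K\int_{r_t}^\infty\frac{3r^3s^{\rho-1}}{s^3+r^3}\,ds\le K'\min\{r^\rho,\ r^3r_t^{\rho-3}\}.$$
Since $\log^+|F_t|$ is nonnegative and subharmonic, its maximum on $|z|\le r/2$ is at most a dimensional constant times this average. Hence
$$\log|F_t(z)|\le K''\min\{|z|^\rho,\ |z|^3r_t^{\rho-3}\},$$
with $K''$ free of $t$. The first term in the minimum gives the growth bound in (c). By the second, any locally uniform limit of the $F_t$ as $|t|\to\infty$ is bounded by 1. It equals 1 at the origin, so it is identically 1. Montel's theorem now gives $F_t\to1$.

*(c) implies (b).* Replacing $F_t(z)$ by $\frac12\{F_t(z)+\overline{F_t(\bar z)}\}$, we may assume that $F_t$ is real on $\mathbb R^d$. The two conditions in (c) together imply
$$\sup_z|F_t(z)-1|\,e^{-2c|z|^\rho}\to0.$$
Choose positive upper bounds $\varepsilon_t$ for these suprema that decrease to zero with $|t|$. Define the auxiliary parameters
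$$\phi_t=(1-F_t)/\varepsilon_t.$$
They all satisfy (6) with the same constants $(1,2c)$, and $\phi_t=1/\varepsilon_t$ on $\Theta_t$. For all large $n$, Theorem 2 provides exact confidence distributions $H^{(t)}$ for the $\phi_t$, built from a common $M$ and $U$.

Put $\pi(t)=1-H^{(t)}(1/\varepsilon_t)$ for large $|t|$, and $\pi(t)=U$ otherwise. Then $\pi(t)$ is uniform whenever $\theta\in\Theta_t$, so $\pi$ is exact. By (3), for large $|t|$,
$$\pi(t)>\alpha\quad\Longrightarrow\quad U\le\tfrac32\,\mathsf E\Big\{\frac M{M+\alpha/\varepsilon_t}\,\Big|\,S\Big\}.$$
The right side decreases to zero with $|t|$, and $U>0$ almost surely. So $\{t:\pi(t)>\alpha\}$ is bounded. ∎

For parameters defined by polynomial equations and inequalities, the criterion is a short calculation. Let $\phi$ be continuous and semialgebraic on an open set. By Hardt's triviality theorem (Bochnak et al., 1998, Section 9.3), for large $|t|$ the set $\Theta_t$ is empty or of pure dimension $d-1$. Let $q_t$ be a nonzero polynomial of least degree that vanishes on it.

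**Corollary 1.** *Such a $\phi$ has a bounded exact region, for some $n$ and $\alpha$, if and only if $q_t(0)\ne0$ for large $|t|$ and $q_t/q_t(0)\to1$ coefficientwise.*

*Proof.* The degrees of the $q_t$ are at most some $m$, since a nonzero polynomial vanishes on the graph of $\phi$. If the stated condition holds, then $F_t=q_t/q_t(0)$ satisfies (c).

Conversely, suppose that (c) holds. Each irreducible component of $\{q_t=0\}$ contains a $(d-1)$-dimensional piece of $\Theta_t$, so $F_t$ vanishes on it by F3. Hence $q_t$ has no zeros in a ball of radius $r_t\to\infty$. Factoring $q_t$ on each line through the origin gives $|q_t(z)/q_t(0)-1|\le(1+|z|/r_t)^m-1$, which tends to zero. ∎

When the complex level sets do not escape, there is an explicit lower bound on the probability of an unbounded region.

**Corollary 2.** *In model (N), let $|t_k|\to\infty$ and $z_k\to z\in\mathbb C^d$. Suppose that $z_k$ lies on an irreducible hypersurface containing a $(d-1)$-dimensional real-analytic piece of $\Theta_{t_k}$. Then every exact region $C$ of level $1-\alpha$ satisfies*
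$$\mathsf P_{\operatorname{Re}z}\{t_k\in C\text{ for infinitely many }k\}\ge(1-\alpha)\,e^{-n|\operatorname{Im}z|^2/2}.$$

*Proof.* By F3 and (10),
$$1-\alpha=A_{t_k}(z_k)\le e^{n|\operatorname{Im}z_k|^2/2}\,\mathsf P_{\operatorname{Re}z_k}(t_k\in C).$$
Now use $\mathsf P_{\operatorname{Re}z_k}\to\mathsf P_{\operatorname{Re}z}$ in total variation, and the reverse Fatou lemma. ∎

For real $z$, this is the bound $1-\alpha$ of Dufour (1997).

### 4.3 Confidence distributions

Let $\phi=P/Q$, where $P$ and $Q$ are entire and real on $\mathbb R^d$, with domain $\Theta\setminus\{Q=0\}$. Call $\phi$ *primitive* if there are real $t_k$, with $|t_k|\to\infty$, such that each hypersurface $\{P=t_kQ\}$ is irreducible and contains a point of the domain at which $\nabla\phi\ne0$.

By the Bertini–Krull theorem (see Bodin, 2008), an unbounded rational function in lowest terms is primitive unless it is composite. Here *composite* means of the form $f\circ\phi_0$, with $\phi_0$ rational and $f$ a univariate rational function of degree at least two.

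**Theorem 5.** *In model (N) or (P), the following are equivalent for a primitive $\phi$.*

*(a) For some $n$ and $\alpha$, there is a bounded exact region for $\phi$.*

*(b) For all large $n$, there are exact confidence distributions for $\phi$ that satisfy (8).*

*(c) $\phi$ is entire and satisfies the growth bound (6) for some $K$ and $c$.*

*In particular, an unbounded, non-composite rational parameter has an exact confidence distribution for some $n$ if and only if it is a polynomial.*

*Proof.* Theorem 3 shows that (c) implies (b), and clearly (b) implies (a). Assume (a), and take the functions $F_t$ from Theorem 4(c). By F3, $F_{t_k}$ vanishes on all of $\{P=t_kQ\}$.

Suppose that $Q(z)=0$ for some $z\in\mathbb C^d$. Since $Q-P/t_k\to Q$ locally uniformly, Hurwitz's theorem gives points $z_k\to z$ with $P(z_k)=t_kQ(z_k)$. Then $F_{t_k}(z_k)=0$, contradicting $F_{t_k}\to1$. So $Q$ has no zeros, and $\phi$ is entire.

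The hypersurface $\{\phi=t_k\}$ has multiplicity one, because it is irreducible and $\nabla\phi\ne0$ at one of its points. It lies in $\{F_{t_k}=0\}$, so F1 gives $\nu(r)=O(r^\rho)$ for it when $k$ is large. Applying F4 to two such values yields (6). ∎

## 5 Remarks

### 5.1 On the conditions of Theorems 4 and 5

Allowing randomization strengthens the negative results. For the positive results it is unavoidable in model (P). In model (N) with $n\ge2$, one can take $U=\Phi\{(X_{11}-X_{21})/\sqrt2\}$, which is independent of $\bar X$. The procedures are then functions of the sample, though not of the sufficient statistic alone.

For an arbitrary $\phi$, the contour in Theorem 4 is uninformative over a bounded range of $t$. Nothing better is possible in that generality. The level sets in this range are unrestricted, and if one has an interior point then every exact test of it has constant power.

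With unknown covariances I do not have a complete characterization, but results in both directions carry over. The negative results are inherited, since an exact region remains exact when the covariance is held fixed. Lemma 1 gives the following positive result.

**Proposition 1.** *For finitely many independent multivariate normal samples, every polynomial in the unknown means and covariances has an exact confidence distribution once all the samples are large enough.*

*Proof.* There is an unbiased estimator $T$ that is a polynomial in the first $m$ observations of each sample. Let $\Gamma$ be the block-diagonal matrix with one block $\sum_i(1,X_i^\top)^\top(1,X_i^\top)$ for each sample. Define $\Gamma'$ likewise, using only $i>m$. Then $S=\Gamma$ is complete and sufficient, and $|T|\le K_1(\operatorname{tr}\Gamma)^k$ for some $k$ that does not depend on the sample sizes.

Take $M=K_2(\operatorname{tr}\Gamma')^k$ and $\tilde M=K_2(\operatorname{tr}\Gamma)^k$. Then $R\le\lambda^k$, where $\lambda$ is the largest eigenvalue of $\Gamma'^{-1}\Gamma$. This eigenvalue is affine invariant, so it is independent of $S$ by Basu's theorem. It has a finite moment of order $3k$ in large samples, since inverse Wishart moments of any fixed order are eventually finite. So (2) holds for large $K_2$. ∎

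### 5.2 On connections to the literature on similar tests

Exact regions are families of similar tests, and two of the ideas used here come from that theory. Wijsman (1958) constructed similar tests by multiplying a power function by the polynomial that defines the hypothesis, and (5) is a version of this. Linnik (1968) made systematic use of analytic continuation and ideals of power functions. McCormack (2025) develops an algebraic theory for multinomial models.

These works treat one null hypothesis at a time. To my knowledge, the new elements here are the monotone construction in Lemma 1 and the characterizations in Section 4, which concern the whole family of hypotheses and its behavior at infinity.

In Section 3.2, expansion (9) is an instance of the asymptotic efficiency of minimum variance unbiased estimators (Portnoy, 1977). Recursion (7) is related to betting schemes that aim at a fixed target (Voráček and Orabona, 2025).

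Bei and Navjeevan (2026) rule out quantile-unbiased estimators of a quadratic form in normal means, assuming that the error density at zero is bounded below uniformly in $\theta$. The quantiles of the distribution in Theorem 2 show that this assumption cannot be dropped.

### 5.3 On implications for inferential models

The complete-class theorems of Martin (2017, 2021) represent suitable nested confidence regions as valid belief functions. Theorem 4 says when such a belief function can be exactly calibrated at every value of the nuisance parameter and still have bounded plausibility regions. For primitive parameters, Theorem 5 says that this happens only when a probability distribution can do the same.

The belief function formulation is nevertheless strictly more general. Every rational $\phi=P/Q$ has an exact contour, obtained by applying Theorem 2 to the polynomial $P-tQ$ and evaluating the resulting contour at zero. If $\phi$ is primitive and not a polynomial, then neither this contour nor any other exact one comes from a distribution on the real line.

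## 6 Examples

### 6.1 Fieller–Creasy problem

The ratio $\theta_1/\theta_2$ in model (N) violates (1). Two natural repairs are to regularize or to truncate the denominator:
$$\phi^{\rm r}=\frac{\theta_1\theta_2}{\lambda+\theta_2^2}\quad(\lambda>0),\qquad\phi^{\rm t}=\frac{\theta_1}{\max(\theta_2,1)}.$$
Both satisfy (1), so both have bounded valid intervals. Neither has a bounded exact region.

The level sets of $\phi^{\rm r}$ are irreducible conics for $t\neq0$, and they accumulate at $z=(\theta_1,i\sqrt\lambda)$. By Corollary 2, when $\theta_2=0$, an exact region is unbounded with probability at least $(1-\alpha)e^{-n\lambda/2}$. For $\lambda=1/n$ and $\alpha=0.05$, this exceeds $0.57$.

The level sets of $\phi^{\rm t}$ contain pieces of the lines $\theta_1=t\theta_2$, so the lower bound at $\theta_2=0$ is the full $1-\alpha$.

Finally, consider the slope of the best linear predictor through the origin in a bivariate normal model with all parameters unknown. At identity covariance it equals $\phi^{\rm r}$ with $\lambda=1$. So this smooth, everywhere identified parameter has no exact confidence distribution at any sample size.

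### 6.2 The larger of two means

For $\phi=\max(\theta_1,\theta_2)$ in model (N), we have $q_t/q_t(0)=(1-\theta_1/t)(1-\theta_2/t)\to1$. So there is an exact contour with bounded regions.

There is, however, no exact confidence distribution; compare Hirano and Porter (2012). If $H$ were one, then F3 would make $H(t)$ uniform on the whole line $\theta_1=t$. At $\theta=(t,t')$ with $t'>t$, the variables $H(t)\le H(t')$ would both be uniform, and hence almost surely equal. All the $\mathsf P_\theta$ have the same null sets, so $H$ would be constant. Thus the equivalence in Theorem 5 does not extend to all parameters. Here exact confidence can be expressed as belief but not as probability, even though no mass is lost at infinity.

### 6.3 A growth threshold

For a positive integer $k$, the parameter $\phi=\theta_1+\exp(\theta_2^k)$ is entire and has no critical points. It is primitive, because its level sets are graphs. By Theorem 5, it has an exact confidence distribution for some $n$ precisely when $k\le2$ in model (N), and precisely when $k=1$ in model (P). For larger $k$, the complex level sets do escape to infinity, but their area grows too quickly.

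## 7 Discussion

The objection that confidence can leave mass at infinity is usually illustrated with ratios and other poorly identified parameters. If conservative coverage is acceptable, then these illustrations tell the whole story in the normal-means and Poisson models, by Theorem 1. If exact coverage is required, the objection applies much more widely. It covers smooth and well-identified parameters, because the complex level sets matter as well as the real ones.

For primitive parameters there is no intermediate case. Either no bounded exact region exists at any level or sample size, or there is an exact confidence distribution that is first-order efficient.

The constructions here prove existence, and I make no claim about their small-sample performance. Two questions remain open. One is to find the geometric criterion when covariances are unknown, where the complex parameter space is a proper tube domain. The other is to characterize exact confidence distributions beyond primitive parameters, where Section 6.2 shows that a further condition is needed.
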